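\documentclass[11pt]{article}
\usepackage{palatino}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\mN}{\mathsf{N}}
\newcommand{\mP}{\mathsf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\C}{\mathrm{\scriptscriptstyle C}}
\newcommand{\EA}{\mathrm{\scriptscriptstyle EA}}
\newcommand{\GP}{\mathrm{\scriptscriptstyle GP}}
\newcommand{\HS}{\mathrm{\scriptscriptstyle HS}}
\allowdisplaybreaks

\title{The Largest Capacity Gain from Quantum Entanglement Assistance for $d$-Input Classical Channels with Causal CSIT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
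\maketitle

\begin{abstract}
Yao and Jafar showed that quantum entanglement assistance can multiply the capacity of a classical point-to-point channel with causal CSIT (channel state information at the transmitter) by a factor approaching $12/\pi^2$, and asked for the largest possible factor. We find it for every input alphabet size. Over all channels with $d\geq 2$ inputs and arbitrary finite state and output alphabets, the supremum of the gain is exactly $\Gamma_d=2(d-1)^2/(d\mu_d^2)$, where $\mu_d$ is the expected maximum of $d$ independent standard Gaussians. It equals $\pi$ for binary inputs and is asymptotic to $d/\ln d$. The converse takes the form $C^{\EA}\leq\ln(1+\Gamma_dC^{\C})$, where $C^{\EA}$ and $C^{\C}$ are the assisted and unassisted capacities in nats. For each fixed $\epsilon>0$, this inequality is asymptotically tight as $d\to\infty$ at all assisted rates up to $(1-\epsilon)\ln d$.
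\end{abstract}

\section{Introduction}
A transmitter and a receiver connected by a classical channel may prepare for communication by sharing entangled quantum systems. The value of this preparation can be measured by the ratio of the entanglement-assisted capacity $C^{\EA}$ to the classical capacity $C^{\C}$, which we call the \emph{gain}. This paper determines how large the gain can be when the transmitter causally observes the state of the channel.

\subsubsection*{Entanglement Assistance and Causal CSIT}
A point-to-point discrete memoryless channel without state has gain $1$ \cite{BSST}. Shannon's model of causal CSIT \cite{Shannon} adds an i.i.d.\ state, which the transmitter learns just before choosing each input. Yao and Jafar \cite{YJ} discovered that this is enough to produce a quantum advantage. Their examples have binary inputs. In the best of them, the state is an edge of a complete graph, the input selects an endpoint, and the receiver sees that endpoint through strong noise. With one Bell pair per channel use they obtain gains approaching $12/\pi^2\approx1.216$.

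\subsubsection*{The Search for the Largest Gain}
The conclusion of \cite{YJ} asks whether much larger gains exist, and what the largest gain over all point-to-point channels with causal CSIT is. Examples alone cannot settle such a question for a given input alphabet. One also needs a converse that bounds $C^{\EA}$ in terms of $C^{\C}$, for every channel and for entanglement of every dimension. We prove such a converse and construct channels that meet it.

\subsubsection*{Connection to Prior Work}
Dupuis \cite{Dupuis} and Pereg \cite{Pereg} express entanglement-assisted capacities with CSIT as optimizations over auxiliary quantum systems, and our Lemma~\ref{lem:single} is a converse of the same standard type. The non-signaling assisted capacity $\max I(X;Y\mid S)$ found in \cite{YJns} bounds $C^{\EA}$ from above, but it does not bound the gain. For example, if a binary channel is noiseless in a state of probability $p$ and outputs a fair coin otherwise, then that capacity has order $p$ while $C^{\C}$ has order $p^2$. For multiple access channels with causal CSIT, \cite{YJmac} finds gains that grow without bound with the state alphabet, even with three users and binary inputs. Our converse shows that this cannot happen with one user. To our knowledge, $12/\pi^2$ is the largest point-to-point gain in the literature.

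Several of our tools have earlier sources. The converse uses Gaussian rounding. For two equiprobable outcomes this is the rounding behind the constant $\pi/2$ in the little Grothendieck inequality \cite{Rietz,Nesterov}, and for $d$ equiprobable outcomes it is the rule of Frieze and Jerrum \cite{FJ}. The work needed here is to show that no measurement with $d$ outcomes is harder to round than the equiprobable one. Our extremal channels resemble the vector-in-subspace problem \cite{Raz}, which Klartag and Regev \cite{KR} analyze through the spectrum of a Radon transform and hypercontractivity. We use these two tools as well. A related separation for Bell inequalities, with many outcomes on one side and two on the other, is due to Palazuelos and Yin \cite{PY}.

\subsubsection*{Overview of Results}
Throughout, the alphabets are finite, $d\geq2$ is the number of inputs, and rates are in nats.
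\begin{enumerate}
\item Every channel satisfies $C^{\EA}\leq\ln(1+\Gamma_dC^{\C})$ for an explicit constant $\Gamma_d$, and the supremum of the gain over all state and output alphabets is exactly $\Gamma_d$ (Theorem~\ref{thm:gain}). For binary inputs this raises $12/\pi^2$ to the optimal value $\pi$. The supremum is approached only by channels whose capacities tend to zero. It does not change if the classical transmitter is given the states non-causally (Corollary~\ref{cor:GP}).
\item For fixed $\epsilon>0$ and $d\to\infty$, the least classical capacity that permits an assisted rate $R$ is $(1+o(1))(e^R-1)(\ln d)/d$, uniformly for $0<R\leq(1-\epsilon)\ln d$ (Theorem~\ref{thm:tradeoff}).
\item For the noisy complete graph channel of \cite{YJ} on $m\geq3$ vertices, the gain tends to exactly $3m/(2(m+1))$ in the limit of strong noise (Theorem~\ref{thm:Km}).
\end{enumerate}

\section{Problem Formulation}
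\subsection{Notation}
All logarithms are natural. We write $[n]=\{1,\dots,n\}$, $H$ for Shannon or von Neumann entropy, $H_b$ for binary entropy, $D(\cdot\|\cdot)$ for relative entropy and $\mathbb{I}[\cdot]$ for an indicator. The Hilbert--Schmidt norm is $\|\cdot\|_{\HS}$, and $\|f\|_q=(\E|f|^q)^{1/q}$ for a function on a probability space. For $u\geq-1$ let $\Phi(u)\triangleq(1+u)\ln(1+u)-u$. Since $\Phi(0)=\Phi'(0)=0$ and $\Phi''(u)=1/(1+u)$, for $0\leq t<1$ we have
\begin{align}\label{eq:Phi}
\Phi(u)\leq\frac{u^2}{2(1-t)}\quad\mbox{for }u\geq-t.
\end{align}
Also $\Phi\leq1$ on $[-1,0]$.

\subsection{Coding schemes with causal CSIT}
The model is that of \cite{YJ}. A channel with state $(\mN,\mP_S)$ has finite alphabets $\mathcal{X},\mathcal{Y},\mathcal{S}$, i.i.d.\ states $S_i\sim\mP_S$ and a memoryless transition law $\mN(y\mid x,s)$. A uniform message $W\in[M]$, independent of the states, is sent over $n$ channel uses. In a classical scheme, $X_i$ is a function of $W$, $S^i$ and shared randomness.

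In an entanglement-assisted scheme the transmitter holds $A$ and the receiver holds $B$, in a state $\rho_{AB}$ independent of $(W,S^n)$. The input $X_i$ is the outcome of a quantum instrument on $A$ selected by $(W,S^i,X^{i-1})$. The decoded message is the outcome of a measurement on $B$ selected by $Y^n$. We take $B$ to have arbitrary finite dimension. A separable infinite-dimensional $B$ gives the same capacity, because truncating it changes $\rho_{AB}$ by an arbitrarily small amount in trace norm.

\subsection{Rate and capacity}
The capacities $C^{\C}$ and $C^{\EA}$ are the suprema of the rates $\frac1n\ln M$ achievable with vanishing error by the two kinds of schemes. A \emph{strategy} is a map $\phi\colon\mathcal{S}\to\mathcal{X}$. It produces the output distribution $\mP_\phi(y)=\sum_s\mP_S(s)\mN(y\mid\phi(s),s)$. By Shannon's theorem \cite{Shannon}, $C^{\C}$ is the capacity of the channel $\phi\mapsto\mP_\phi$. Equivalently,
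\begin{align}\label{eq:Shannon}
C^{\C}=\min_{\mathsf{Q}}\max_{\phi}D(\mP_\phi\|\mathsf{Q}).
\end{align}
Suppose that a random variable $G$, possibly continuous, is independent of $S$, and that $X$ is generated from $(G,S)$ by any randomized rule. Given $G$, the law of $Y$ is a mixture of the $\mP_\phi$. Convexity of $D$ and \eqref{eq:Shannon} therefore give
\begin{align}\label{eq:aux}
I(G;Y)\leq C^{\C}.
\end{align}

\section{Results}
\subsection{The largest gain is determined by the expected maximum of $d$ Gaussians}
Let $g_1,\dots,g_d$ be independent standard Gaussians, and define
\begin{align}
\mu_d\triangleq\E\max_{i\in[d]}g_i,\qquad
\lambda_d\triangleq\frac{\sqrt d\,\mu_d}{d-1},\qquad
\Gamma_d\triangleq\frac{2}{\lambda_d^2}=\frac{2(d-1)^2}{d\,\mu_d^2}.
\end{align}

\begin{theorem}[Largest gain]\label{thm:gain}
Let $d\geq2$. Every channel with state that has $|\mathcal{X}|=d$ satisfies
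\begin{align}\label{eq:converse}
C^{\EA}\leq\ln\big(1+\Gamma_d\,C^{\C}\big).
\end{align}
Over all such channels with $C^{\C}>0$, where $\mathcal{S}$ and $\mathcal{Y}$ range over all finite sets,
\begin{align}\label{eq:sup}
\sup\frac{C^{\EA}}{C^{\C}}=\Gamma_d.
\end{align}
\end{theorem}
\noindent Section~\ref{proof:gain} contains the proof. The classical values $\mu_2=1/\sqrt\pi$, $\mu_3=3/(2\sqrt\pi)$ and $\mu_d\sim\sqrt{2\ln d}$ give
\begin{align}\label{eq:values}
\Gamma_2=\pi,\qquad\Gamma_3=\frac{32\pi}{27}\approx3.72,\qquad\Gamma_d=(1+o(1))\frac{d}{\ln d}.
\end{align}
By \eqref{eq:converse}, the supremum is not attained, and for fixed $d$ it can be approached only as $C^{\C}\to0$.

To prove \eqref{eq:converse} we replace the receiver's quantum system by a Gaussian vector, which then serves as the variable $G$ in \eqref{eq:aux}. To approach the bound we use finite quantizations of the following channel. Let $\Gr_j$ be the set of rank-$j$ orthogonal projections on $\mathbb{C}^L$, with its unitarily invariant probability measure $\nu_j$.

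\begin{definition}[Subspace channel with state]\label{def:subspace}
Let $\ell,k$ be positive integers with $\ell\leq k<L\triangleq d\ell$. Fix $P_1,\dots,P_d\in\Gr_\ell$ with $\sum_xP_x=I$. The state is a Haar-random $L\times L$ unitary $U$, which defines $\Pi_x(U)\triangleq UP_xU^\dagger$. On input $x\in[d]$, the output $\Lambda$ is uniform among the projections in $\Gr_k$ whose range contains the range of $\Pi_x(U)$. We write $\kappa\triangleq L/k\in(1,d]$.
\end{definition}

With entanglement, the transmitter can arrange for the receiver's quantum system to lie in the range of $\Lambda$, which is worth $\ln\kappa$ nats. In the regimes that we consider, a classical strategy is worth at most about $(\kappa-1)/\Gamma_d$. The choice $k=L-1$ with $L\to\infty$ yields \eqref{eq:sup}.

The same advantage holds against a classical transmitter that knows all the states in advance. Let $C^{\GP}$ denote the classical capacity with non-causal CSIT \cite{GP}. We continue to define $C^{\EA}$ with causal CSIT.

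\begin{corollary}\label{cor:GP}
Over all channels with state that have $|\mathcal{X}|=d\geq2$ and $C^{\GP}>0$, the supremum of $C^{\EA}/C^{\GP}$ is $\Gamma_d$.
\end{corollary}
\noindent The proof is in Appendix~\ref{proof:GP}.

\subsection{The converse remains tight at non-vanishing rates as $d$ grows}
For $R>0$, let $C^{\C}_{\min}(d,R)$ be the infimum of $C^{\C}$ over all channels with state that have $|\mathcal{X}|=d$ and $C^{\EA}\geq R$.

\begin{theorem}[Tradeoff]\label{thm:tradeoff}
Fix $\epsilon\in(0,1)$. As $d\to\infty$, uniformly over $0<R\leq(1-\epsilon)\ln d$,
\begin{align}
C^{\C}_{\min}(d,R)=(1+o(1))\,\frac{e^R-1}{\Gamma_d}=(1+o(1))\,(e^R-1)\,\frac{\ln d}{d}.
\end{align}
\end{theorem}
\noindent Section~\ref{proof:tradeoff} contains the proof. For example, a channel with $d$ inputs can carry one bit per use with entanglement while carrying only $(1+o(1))(\log_2d)/d$ bits without it, and this is the least possible.

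\subsection{The complete graph channel has limiting gain $3m/(2(m+1))$}
In the noisy complete graph channel $(\mathcal{K}_m,p)$ of \cite{YJ}, the state is a uniformly random pair $s=(s_0,s_1)$ with $1\leq s_0<s_1\leq m$, and the input is $x\in\{0,1\}$. The output is $s_x$ with probability $p$, and is uniform on $[m]$ otherwise.

\begin{theorem}[Noisy complete graph]\label{thm:Km}
Let $m\geq3$ and $\beta_m\triangleq\sqrt{m/(2(m-1))}$. For $0\leq p<1$,
\begin{align}\label{eq:Km}
\ln2-H_b\Big(\frac{1+p\beta_m}{2}\Big)\leq C^{\EA}(\mathcal{K}_m,p)\leq\frac{p^2\beta_m^2}{2(1-p)},
\end{align}
and the lower bound also holds for $p=1$. Consequently,
\begin{align}\label{eq:Kmlimit}
\lim_{p\to0^+}\frac{C^{\EA}(\mathcal{K}_m,p)}{C^{\C}(\mathcal{K}_m,p)}=\frac{3m}{2(m+1)}.
\end{align}
\end{theorem}
\noindent The proof is in Appendix~\ref{proof:Km}. The scheme of \cite[Thm.~2]{YJ} has $\cot(\frac{\pi}{2m})/(m-1)$ in place of $\beta_m$. That number equals $\beta_m$ for $m=3$ and is smaller for $m\geq4$. As $m\to\infty$, the limit \eqref{eq:Kmlimit} tends to $3/2$.

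\section{Proof of Theorem~\ref{thm:gain}}\label{proof:gain}
\subsection{Upper bound on the entanglement-assisted capacity}
An \emph{assemblage} $\sigma$ is a family of positive semidefinite operators $\{\sigma_{x|s}\}$ on a finite-dimensional system $B$, such that $\sum_x\sigma_{x|s}=\rho$ is the same density operator for every $s$. We restrict $B$ to the support of $\rho$, so that $\rho$ is invertible. Define
\begin{align}\label{eq:omega}
\omega_y\triangleq\sum_{s,x}\mP_S(s)\mN(y\mid x,s)\,\sigma_{x|s},\qquad
\omega\triangleq\sum_y|y\rangle\langle y|\otimes\omega_y,
\end{align}
and let $I(\sigma)$ be the mutual information $I(Y;B)$ in the state $\omega$. Note that $I(\sigma)\leq D(\omega\|\mathsf{Q}\otimes\rho)$ for every distribution $\mathsf{Q}$ on $\mathcal{Y}$.

\begin{lemma}\label{lem:single}
$C^{\EA}\leq\sup_\sigma I(\sigma)$.
\end{lemma}
\begin{proof}
Consider a scheme with error probability $P_e$. Fano's inequality, the Holevo bound and $I(W;B)=0$ give
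\begin{align}
(1-P_e)\ln M-\ln2&\leq I(W;Y^nB)=\sum_{i=1}^nI(W;Y_i\mid Y^{i-1}B)\notag\\
&\leq\sum_{i=1}^nI(Y_i;B_i),
\end{align}
where $B_i\triangleq(W,Y^{i-1},B)$. Instruments applied to $A$ after time $i$ do not change the joint state of $(Y_i,B_i)$. Let $\sigma_{x|s}$ be the unnormalized state of $B_i$ on the event $X_i=x$, conditioned on $S_i=s$. The state $S_i$ is independent of everything that exists before time $i$, and the $i^{th}$ instrument, summed over its outcomes, is trace preserving. Hence $\sum_x\sigma_{x|s}$ does not depend on $s$. Since $Y_i$ is generated from $(X_i,S_i)$ by $\mN$, we have $I(Y_i;B_i)=I(\sigma)$.
\end{proof}

\noindent{\bf [Gaussian rounding]}
Let $g$ be a standard Gaussian and $Q(w)\triangleq\Pr(g>w)$. For $v>0$ define $w(v)$ by $Q(w(v))=e^{-v}$, and put
\begin{align}\label{eq:psi}
\psi(v)\triangleq\E[g\mid g>w(v)],\qquad\psi(0)\triangleq0,\qquad
a(r)\triangleq\int_0^\infty\psi(rt)\,e^{-t}\,dt.
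\end{align}

\begin{lemma}\label{lem:convex}
The function $a$ is a continuous increasing bijection of $[0,\infty)$, and $a^2$ is convex.
\end{lemma}
\noindent Lemma~\ref{lem:convex} is proved in Appendix~\ref{proof:convex}. It is the reason why the uniform vector $p$ is the worst case in the next lemma.

\begin{lemma}\label{lem:round}
Let $z_1,\dots,z_d$ be vectors in a finite-dimensional real inner product space $\mathcal{V}$, with sum $z$. Suppose that for some probability vector $p$,
\begin{align}\label{eq:Gram}
\Big\|\sum_xc_xz_x\Big\|^2\leq\sum_xp_xc_x^2\qquad\mbox{for all }c\in\mathbb{R}^d.
\end{align}
Then a standard Gaussian vector $G\in\mathcal{V}$ can be coupled with a random $X\in[d]$ so that
\begin{align}\label{eq:moment}
\E\big[G\,\mathbb{I}[X=x]\big]=\lambda_d\big(z_x-\Pr(X=x)\,z\big)\qquad\mbox{for all }x\in[d].
\end{align}
\end{lemma}
\begin{proof}
Let $r$ be a probability vector and put $b_i\triangleq a(r_i)$. Let $\mathbf{g}=(g_1,\dots,g_d)$ be standard Gaussian. The variables $-\ln Q(g_i)$ are independent unit exponentials, and $-\ln Q(g_i)>v$ if and only if $g_i>w(v)$. Let $X$ be the index that minimizes $-\ln Q(g_i)/r_i$, where this ratio is $\infty$ if $r_i=0$. Then $\Pr(X=x)=r_x$. Conditioning on the value $t$ of the minimum gives, for $i\neq x$,
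\begin{align}
\E\big[g_i\,\mathbb{I}[X=x]\big]=\int_0^\infty r_xe^{-t}\,\psi(r_it)\,dt=r_xb_i.
\end{align}
Thus the vector $\E[(b-\mathbf{g})\mathbb{I}[X=x]]$ is a multiple of the coordinate vector $e_x$. These $d$ vectors sum to $b$, so
\begin{align}\label{eq:race}
\E\big[(b-\mathbf{g})\,\mathbb{I}[X=x]\big]=b_xe_x.
\end{align}
If $r$ is uniform, then $g_X=\min_ig_i$, and coordinate $x$ of \eqref{eq:race} reads $(a(1/d)+\mu_d)/d=a(1/d)$. Therefore $a(1/d)=\mu_d/(d-1)$, that is, $d\,a(1/d)^2=\lambda_d^2$.

Now choose $\lambda>0$ so that the numbers $r_x\triangleq a^{-1}(\lambda\sqrt{p_x})$ sum to $1$. Then $b_x=\lambda\sqrt{p_x}$, and by Lemma~\ref{lem:convex} and Jensen's inequality,
\begin{align}\label{eq:Jensen}
\lambda^2=\sum_xa(r_x)^2\geq d\,a(1/d)^2=\lambda_d^2.
\end{align}
Define a linear map $T\colon\mathbb{R}^d\to\mathcal{V}$ by $Te_x=\lambda_dz_x/b_x$ if $p_x>0$, and $Te_x=0$ otherwise. In the second case $z_x=0$ by \eqref{eq:Gram}, so $T(b_xe_x)=\lambda_dz_x$ for all $x$. By \eqref{eq:Gram} and \eqref{eq:Jensen}, $T$ is a contraction. With an independent standard Gaussian $G'\in\mathcal{V}$, set
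\begin{align}
G\triangleq-T\mathbf{g}+(I-TT^\top)^{1/2}G'.
\end{align}
This vector is standard Gaussian. By \eqref{eq:race}, $\E[G\,\mathbb{I}[X=x]]=T(b_xe_x-r_xb)=\lambda_d(z_x-r_xz)$.
\end{proof}

\noindent{\bf [Analysis]}
Fix an assemblage $\sigma$. Let $\mathcal{V}$ be the real space of Hermitian operators on $B$, with inner product $\langle Z,Z'\rangle\triangleq\mathrm{Re}\Tr[Z\rho^{-1}Z']$. Then $\langle\rho,Z\rangle=\Tr Z$ and $\|\rho\|=1$. For a state $s$ and $c\in\mathbb{R}^d$, put $Z=\sum_xc_x\sigma_{x|s}$. We have
\begin{align}
\begin{bmatrix}\sum_xc_x^2\sigma_{x|s}&Z\\Z&\rho\end{bmatrix}
=\sum_x\begin{bmatrix}c_x^2&c_x\\c_x&1\end{bmatrix}\otimes\sigma_{x|s}\succeq0,
\end{align}
so the Schur complement gives $Z\rho^{-1}Z\preceq\sum_xc_x^2\sigma_{x|s}$. Taking traces shows that \eqref{eq:Gram} holds with $z_x=\sigma_{x|s}$ and $p_x=\Tr\sigma_{x|s}$.

Apply Lemma~\ref{lem:round} for each $s$, and use the resulting coupling as the law of $(G,X)$ given $S=s$. The marginal law of $G$ is the same for all $s$, so $G$ is independent of $S$. Pass $X$ through the channel and let $\mathsf{Q}$ be the law of $Y$. Averaging \eqref{eq:moment} with the weights in \eqref{eq:omega} gives
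\begin{align}\label{eq:momentY}
\E\big[G\,\mathbb{I}[Y=y]\big]=\lambda_d\big(\omega_y-\mathsf{Q}(y)\rho\big).
\end{align}
In particular, $\mathsf{Q}(y)=0$ implies $\omega_y=0$, and we discard such $y$. A distribution on $\mathcal{V}$ with mean $\bar z$ has relative entropy at least $\|\bar z\|^2/2$ from the standard Gaussian, by the Donsker--Varadhan inequality with test function $\langle\bar z,\cdot\rangle$. Therefore
\begin{align}
C^{\C}&\geq I(G;Y)\geq\frac12\sum_y\mathsf{Q}(y)\,\big\|\E[G\mid Y=y]\big\|^2\label{eq:step1}\\
&=\frac{\lambda_d^2}{2}\sum_y\frac{\|\omega_y-\mathsf{Q}(y)\rho\|^2}{\mathsf{Q}(y)}
=\frac1{\Gamma_d}\Big(\Tr\big[\omega^2(\mathsf{Q}\otimes\rho)^{-1}\big]-1\Big)\label{eq:step2}\\
&\geq\frac1{\Gamma_d}\big(e^{D(\omega\|\mathsf{Q}\otimes\rho)}-1\big)\geq\frac1{\Gamma_d}\big(e^{I(\sigma)}-1\big).\label{eq:step3}
\end{align}
Step \eqref{eq:step1} uses \eqref{eq:aux}, and Step \eqref{eq:step2} uses \eqref{eq:momentY}. Step \eqref{eq:step3} uses $D(\omega\|\tau)\leq\ln\Tr[\omega^2\tau^{-1}]$. To verify this, take eigendecompositions $(\alpha_i,u_i)$ of $\omega$ and $(\beta_j,v_j)$ of $\tau$, and apply Jensen's inequality to $D(\omega\|\tau)=\sum_{i,j}\alpha_i|\langle u_i,v_j\rangle|^2\ln(\alpha_i/\beta_j)$. Together with Lemma~\ref{lem:single}, this proves \eqref{eq:converse}. Since $\ln(1+u)\leq u$, the gain is at most $\Gamma_d$.

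\subsection{Achievable rate by entanglement assistance}
We now turn to the subspace channel of Definition~\ref{def:subspace}. For a measurable map $\phi$ from unitaries to $[d]$, let $\mP_\phi$ be the law of $\Lambda$ when the input is $\phi(U)$. Define
\begin{align}
C^*(d,L,k)\triangleq\sup_\phi D(\mP_\phi\|\nu_k).
\end{align}

\begin{lemma}\label{lem:finite}
For every $R<\ln\kappa$ there is a channel with state, with $d$ inputs and finite alphabets, such that $C^{\EA}\geq R$ and $C^{\C}\leq C^*(d,L,k)$.
\end{lemma}
\begin{proof}
Let $0<\zeta\leq1/6$. Partition the unitary group and $\Gr_k$ into finitely many Borel cells of diameter at most $\zeta$ in operator norm, and discard the null cells. The cells form $\mathcal{S}$ and $\mathcal{Y}$, respectively. Pick representatives $U_s\in s$ and $\Lambda_y\in y$. Let $\mP_S(s)=\Pr(U\in s)$, and let $\mN(y\mid x,s)$ be the probability that $\Lambda\in y$ on input $x$, given $U\in s$.

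A strategy for this channel is a map $\phi$ that is constant on cells, and its output distribution is the quantization of $\mP_\phi$. Taking $\mathsf{Q}$ in \eqref{eq:Shannon} to be the quantization of $\nu_k$, data processing gives $C^{\C}\leq C^*(d,L,k)$.

\medskip
\noindent{\bf [Channel conversion]}
Each channel use consumes a maximally entangled state of dimension $L$. The transmitter selects one of the $L^2$ Weyl (generalized Pauli) operators $V$. On seeing $S=s$, it measures its system with the projections $\{(V\Pi_x(U_s)V^\dagger)^\top\}_{x\in[d]}$ and sends the outcome $X$. This outcome is uniform and independent of $(V,S)$, and the receiver's system is left in the state $V\Pi_X(U_s)V^\dagger/\ell$. We obtain a memoryless classical-quantum channel without state,
\begin{align}
V\mapsto\sum_y\Pr(Y=y)\,|y\rangle\langle y|\otimes V\rho_yV^\dagger,\qquad
\rho_y\triangleq\E\big[\Pi_X(U_S)/\ell\mid Y=y\big].
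\end{align}
The conversion uses only the current state, so it is causal. Averaging over a uniform $V$ maps every $\rho_y$ to $I/L$. The Holevo--Schumacher--Westmoreland theorem \cite{Holevo,SW} states that the Holevo information of any input distribution is achievable, so
\begin{align}\label{eq:HSW}
C^{\EA}\geq\ln L-\sum_y\Pr(Y=y)\,H(\rho_y).
\end{align}

\noindent{\bf [Analysis]}
Realize $S$ and $Y$ as the cells of $U$ and $\Lambda$. Since $I-\Lambda\preceq I-\Pi_X(U)$,
\begin{align}
\tfrac1\ell\Tr\big[(I-\Lambda_Y)\Pi_X(U_S)\big]
\leq\zeta+\tfrac1\ell\Tr\big[\big(\Pi_X(U_S)-\Pi_X(U)\big)\Pi_X(U_S)\big]\leq3\zeta.
\end{align}
Hence $\rho_y$ has weight at most $3\zeta$ outside the $k$-dimensional range of $\Lambda_y$. Pinching by $\{\Lambda_y,I-\Lambda_y\}$ does not decrease entropy, so $H(\rho_y)\leq\ln k+H_b(3\zeta)+3\zeta\ln L$. For small $\zeta$, the right side of \eqref{eq:HSW} is at least $R$.
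\end{proof}

\subsection{Classical capacity}\label{sec:classical}
To bound $C^*(d,L,k)$ we expand the output density in spherical harmonics on $\Gr_k$. Under the unitary group there is an orthogonal decomposition
\begin{align}\label{eq:decomp}
L^2(\Gr_j,\nu_j)=\bigoplus_\alpha\mathcal{F}^j_\alpha,
\end{align}
where $\alpha=(\alpha_1,\dots,\alpha_r)$ runs over the partitions with $r\leq\min\{j,L-j\}$ parts. The space $\mathcal{F}_\alpha^j$ is irreducible with highest weight $(\alpha_1,\dots,\alpha_r,0,\dots,0,-\alpha_r,\dots,-\alpha_1)$; see \cite[Thms.~4.2 and 4.3]{Roy}. These representations are self-dual and pairwise inequivalent, so each $\mathcal{F}_\alpha^j$ is closed under complex conjugation. We call $|\alpha|=\sum_i\alpha_i$ the \emph{level}. Level $0$ consists of the constants, and level $1$ of the functions $\Pi\mapsto\Tr[A\Pi]$ with $\Tr A=0$.

Let $(\Pi,\Lambda)\in\Gr_\ell\times\Gr_k$ be a uniformly random pair with $\Pi\preceq\Lambda$. Define
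\begin{align}
(\mathcal{T}f)(\Pi)\triangleq\E[f(\Lambda)\mid\Pi],\qquad
\delta\triangleq\frac{\ell(L-k)}{k(L-\ell)}=\frac{\kappa-1}{d-1}.
\end{align}
The next two lemmas are proved in Appendices~\ref{proof:spectrum} and~\ref{proof:Haar}.

\begin{lemma}\label{lem:spectrum}
The operator $\mathcal{T}$ preserves levels. If $f$ has level $1$, then $\|\mathcal{T}f\|_2^2=\delta\|f\|_2^2$. If $f$ has only components of level at least $j$, then $\|\mathcal{T}f\|_2^2\leq(j!)^2\delta^j\|f\|_2^2$.
\end{lemma}

\begin{lemma}\label{lem:Haar}
(i) For $q\geq2$ and $J\geq1$ there is a constant $K_{q,J}$, depending only on $q$ and $J$, such that $\|f\|_q\leq K_{q,J}\|f\|_2$ for every $f$ on any $\Gr_j$ whose components have level at most $J$.

(ii) For each $d$ there are numbers $\zeta_d(L)\geq0$, tending to $0$ as $L\to\infty$, such that every real function $h$ of level $1$ on $\Gr_\ell$ satisfies
\begin{align}
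\E\max_{x\in[d]}h(\Pi_x(U))\leq\mu_d\sqrt{(1+\zeta_d(L))\,\frac{d}{d-1}}\;\|h\|_2.
\end{align}
\end{lemma}

Fix a strategy $\phi$. Each constant strategy has output law $\nu_k$, so $\mP_\phi\leq d\cdot\nu_k$. Thus $\mP_\phi$ has a bounded density $1+F$ with respect to $\nu_k$, where $F$ has mean zero. For real $f$ of mean zero and any $q\geq2$,
\begin{align}\label{eq:test}
\langle F,f\rangle=\E\big[(\mathcal{T}f)(\Pi_{\phi(U)}(U))\big]
\leq\E\max_x(\mathcal{T}f)(\Pi_x(U))\leq d^{1/q}\|\mathcal{T}f\|_q.
\end{align}
The last step bounds the maximum of $d$ numbers by their $\ell_q$ norm.

Write $F=F_1+F'+F''$, where the three parts contain level $1$, levels $2$ to $J$, and the levels above $J$. Put
\begin{align}
\eta\triangleq(\kappa-1)\lambda_d^2=\frac{d\,\mu_d^2}{d-1}\,\delta,\qquad\mbox{so that}\qquad\frac\eta2=\frac{\kappa-1}{\Gamma_d}.
\end{align}
Take $f=F_1$ in the first inequality of \eqref{eq:test}. Lemmas~\ref{lem:spectrum} and~\ref{lem:Haar}(ii) give
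\begin{align}\label{eq:level1}
\|F_1\|_2^2\leq(1+\zeta_d(L))\,\eta.
\end{align}
Next take $f=F'$ with exponent $q$, and $f=F''$ with exponent $2$. Lemmas~\ref{lem:spectrum} and~\ref{lem:Haar}(i) give
\begin{align}\label{eq:higher}
\|F-F_1\|_2^2\leq4K_{q,J}^2\,d^{2/q}\delta^2+((J+1)!)^2\,d\,\delta^{J+1}.
\end{align}

Finally we pass from $L^2$ norms to relative entropy. For $0<t<1$, inequality \eqref{eq:Phi} and Markov's inequality yield
\begin{align}
D(\mP_\phi\|\nu_k)&=\int\Phi(F)\,d\nu_k\leq\frac{\|F\|_2^2}{2(1-t)}+\nu_k(F<-t)\notag\\
&\leq\frac{\|F_1\|_2^2+\|F-F_1\|_2^2}{2(1-t)}+\frac{16K_{4,1}^4\|F_1\|_2^4}{t^4}+\frac{4\|F-F_1\|_2^2}{t^2}.\label{eq:KL}
\end{align}
Here we used that $F<-t$ forces $|F_1|>t/2$ or $|F-F_1|>t/2$. The bounds \eqref{eq:level1} and \eqref{eq:higher} do not depend on $\phi$. Consider any sequence of parameters $(d,L,k)$ along which
\begin{align}\label{eq:conditions}
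\zeta_d(L)\to0,\qquad\eta\to0,\qquad\mbox{and the right side of \eqref{eq:higher} is }o(\eta).
\end{align}
Divide \eqref{eq:KL} by $\eta/2$, pass to the limit along the sequence, and then let $t\to0$. This gives
\begin{align}\label{eq:Cstar}
C^*(d,L,k)\leq(1+o(1))\,\frac{\kappa-1}{\Gamma_d}.
\end{align}

To finish the proof of Theorem~\ref{thm:gain}, fix $d$, set $k=L-1$, and let $L\to\infty$ through multiples of $d$. Then $\kappa-1=1/(L-1)$, so $\delta$ and $\eta$ have order $1/L$. With $q=2$ and $J=1$, the right side of \eqref{eq:higher} is $O(L^{-2})$, and \eqref{eq:conditions} holds. Since $1/L<\ln\kappa$, Lemma~\ref{lem:finite} provides finite channels with
\begin{align}\label{eq:extremal}
C^{\EA}\geq\frac1L,\qquad C^{\C}\leq\frac{1+o(1)}{\Gamma_d\,L}.
\end{align}
Their classical capacities are positive by \eqref{eq:converse}. This proves \eqref{eq:sup}.\hfill\qed

\section{Proof of Theorem~\ref{thm:tradeoff}}\label{proof:tradeoff}
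Inequality \eqref{eq:converse} gives $C^{\C}_{\min}(d,R)\geq(e^R-1)/\Gamma_d$. For a matching uniform upper bound, it suffices to treat an arbitrary sequence of rates $R=R_d\in(0,(1-\epsilon)\ln d]$. Choose a rational $\kappa$ with
\begin{align}
e^R-1<\kappa-1\leq(1+1/d)(e^R-1).
\end{align}
Then $\kappa\leq2d^{1-\epsilon}\leq d$ for large $d$. Write $\kappa=L/k$, where $L$ is a multiple of $d$ so large that $\zeta_d(L)\leq1/d$. These are valid parameters for Definition~\ref{def:subspace}, and $\delta\leq\kappa/d\leq2d^{-\epsilon}$.

For large $d$ we have $1\leq\mu_d^2\leq2\ln d$. Hence $\delta\leq\eta\leq4\delta\ln d$, and $\eta\to0$. Take $q=4/\epsilon$ and $J=\lceil2/\epsilon\rceil$, which do not depend on $d$. The right side of \eqref{eq:higher}, divided by $\eta$, is at most
\begin{align}
4K_{q,J}^2\,d^{\epsilon/2}\delta+((J+1)!)^2\,d\,\delta^J\leq8K_{q,J}^2\,d^{-\epsilon/2}+((J+1)!)^2\,2^J/d\longrightarrow0.
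\end{align}
So \eqref{eq:conditions} holds. Since $R<\ln\kappa$, Lemma~\ref{lem:finite} and \eqref{eq:Cstar} give $C^{\C}_{\min}(d,R)\leq(1+o(1))(e^R-1)/\Gamma_d$. The second expression in the theorem follows from \eqref{eq:values}.\hfill\qed

\section{Conclusion}
For point-to-point channels with causal CSIT and $d$ inputs, the supremum of the capacity gain from entanglement is $\Gamma_d$, which equals $\pi$ when the input is binary. This answers the question of \cite{YJ} for each input alphabet size. Our extremal channels use large state and output alphabets, and we have not determined the largest gain when those alphabets are also bounded. The function $C^{\C}_{\min}(d,R)$ for fixed $d$ and $R$ also remains to be found. Finally, our converse relies on the independence of the current state from the receiver's quantum system and past outputs. It therefore does not cover an entangled transmitter with non-causal CSIT, for which Corollary~\ref{cor:GP} gives only a lower bound on the largest gain.

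\appendix
\section{Proof of Lemma~\ref{lem:convex}}\label{proof:convex}
Let $\varphi$ be the standard Gaussian density, so that $\psi(v)=\varphi(w)e^v$ with $w=w(v)$. Let $s(v)\triangleq\Var(g\mid g>w)=1+w\psi-\psi^2$. From $w'=1/\psi$ we obtain
\begin{align}\label{eq:ODE}
\psi'=\psi-w>0,\qquad s=1-\psi\psi',\qquad\psi''=-s/\psi,\qquad s'=s-(\psi')^2.
\end{align}
Thus $0<s<1$, and $\psi$ is strictly increasing and concave, with $\psi(0^+)=0$ and $\psi(\infty)=\infty$. This proves the first assertion of the lemma.

Let $\xi$ have the law of $g-w$ given $g>w$, so that $\E\xi=\psi'$ and $\Var\xi=s$. Since $Q$ is log-concave, $\Pr(\xi>t+t')\leq\Pr(\xi>t)\Pr(\xi>t')$. Integrating over $t,t'\geq0$ gives $\E\xi^2\leq2(\E\xi)^2$, that is,
\begin{align}\label{eq:cv}
s\leq(\psi')^2.
\end{align}
By \eqref{eq:ODE}, $s$ is therefore non-increasing. The function $b(v)\triangleq v-\psi^2/2=\int_0^vs$ then satisfies
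\begin{align}\label{eq:b}
0<vs\leq b\leq v.
\end{align}

We claim that the following function is positive on $(0,\infty)$:
\begin{align}
\Theta(v)&\triangleq4\psi\,\big(v^2\psi''+v\psi'-\psi/4\big)\notag\\
&=4v-4v(1+v)s-\psi^2\label{eq:Theta1}\\
&=4v^2\big((\psi')^2-s\big)-(2v\psi'-\psi)^2.\label{eq:Theta2}
\end{align}

\noindent{\bf [Behavior at infinity]}
As $v\to\infty$, the standard expansion $Q(w)/\varphi(w)=w^{-1}-w^{-3}+3w^{-5}-15w^{-7}+O(w^{-9})$ gives $v=w^2/2+O(\ln w)$ and
\begin{align}
\psi'=w^{-1}-2w^{-3}+10w^{-5}+O(w^{-7}),\qquad s=w^{-2}-6w^{-4}+O(w^{-6}).
\end{align}
Hence $(\psi')^2-s=2w^{-4}+O(w^{-6})$ and $2v\psi'-\psi=O((\ln w)/w)$. By \eqref{eq:Theta2}, $\Theta(v)\to2$.

\medskip
\noindent{\bf [Behavior at a zero]}
Differentiating \eqref{eq:Theta1} with the help of \eqref{eq:ODE} gives
\begin{align}
\Theta'=2-(2+12v+4v^2)s+4v(1+v)(\psi')^2.
\end{align}
Suppose $\Theta(v)=0$, and put $y\triangleq\psi^2/(4v)>0$. At this point
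\begin{align}
s=\frac{1-y}{1+v},\qquad(\psi')^2=\frac{(1-s)^2}{\psi^2}=\frac{(v+y)^2}{4vy(1+v)^2},\qquad b=v(1-2y).
\end{align}
The inequality $b\geq vs$ becomes $(1-2y)(1+v)\geq1-y$, which says that $y\leq b$. Substitution then gives
\begin{align}\label{eq:atzero}
y(1+v)\,\Theta'=b^2-\psi^2/2-6by+3y^2\leq b^2-\psi^2/2-3by.
\end{align}
We show that the right side is negative. Note that $w(\ln2)=0$ and $\psi(\ln2)=\sqrt{2/\pi}>\ln2$.

If $v\leq\ln2$, concavity of $\psi$ and \eqref{eq:b} give $\psi\geq v\geq b$, and hence $y\geq b/4$. The right side of \eqref{eq:atzero} is then at most $b^2(1-\frac12-\frac34)<0$.

On $[\ln2,\infty)$ we have $w\geq0$, so $\psi'\leq\psi$. By \eqref{eq:cv}, $s\leq\psi\psi'=1-s$, so $s\leq1/2$. Using \eqref{eq:cv} again, $b'=s\leq\psi'/\sqrt2$ on this interval. At its left endpoint, $b=\ln2-1/\pi<1/\sqrt\pi=\psi/\sqrt2$. Thus $b^2\leq\psi^2/2$ on the whole interval, and the right side of \eqref{eq:atzero} is again negative.

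\medskip
So $\Theta'<0$ at every zero of $\Theta$. If $\Theta$ had a zero, it would have a largest one, because $\Theta\to2$. To the right of that zero $\Theta$ is positive, which contradicts $\Theta'<0$. The claim follows.

\medskip
\noindent{\bf [Convexity]}
Let $h(u)\triangleq\sqrt u\,\psi(1/u)$ for $u>0$. With $v=1/u$,
\begin{align}
h''(u)=u^{-3/2}\big(v^2\psi''(v)+v\psi'(v)-\psi(v)/4\big)>0.
\end{align}
Therefore
\begin{align}
\bar h(u)\triangleq\sqrt u\,a(1/u)=\int_0^\infty\sqrt t\,h(u/t)\,e^{-t}\,dt
\end{align}
is non-negative and convex, and so $\bar h^2$ is convex. The function $a(r)^2=r\,\bar h(1/r)^2$ is the perspective of $\bar h^2$. It is therefore convex on $(0,\infty)$, and on $[0,\infty)$ by continuity.\hfill\qed

\section{Proof of Lemma~\ref{lem:spectrum}}\label{proof:spectrum}
The spectrum of the Radon transform $\mathcal{T}$ is due to Grinberg \cite{Grinberg}; see also \cite[Thm.~5.2]{Zhang}. We derive it in our normalization, using standard facts about polynomial representations \cite{FH}.

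The operator $\mathcal{T}$ commutes with the unitary group. By \eqref{eq:decomp} and Schur's lemma, it annihilates $\mathcal{F}_\alpha^k$ if $\alpha$ has more than $\ell$ parts. Otherwise it maps $\mathcal{F}_\alpha^k$ into $\mathcal{F}_\alpha^\ell$, and $\mathcal{T}^*\mathcal{T}$ acts on $\mathcal{F}_\alpha^k$ as a scalar $\theta_\alpha$. In that case $\alpha$ has $r\leq\min\{\ell,L-k\}$ parts, so $2r\leq L$.

For an $L\times L$ matrix $A$, let $\pi_\alpha(A)$ be the restriction of $A^{\otimes|\alpha|}$ to an irreducible subspace of highest weight $\alpha$. Let $v_+$ and $v_-$ be its highest and lowest weight vectors. With a suitable normalization,
\begin{align}\label{eq:falpha}
f_\alpha(A)\triangleq\langle v_-,\pi_\alpha(A)v_+\rangle=\prod_{i=1}^r\Delta_i(A)^{\alpha_i-\alpha_{i+1}},
\end{align}
where $\alpha_{r+1}=0$ and $\Delta_i(A)$ is the minor formed by the last $i$ rows and first $i$ columns. The first expression shows that, under conjugation of $A$, the function $f_\alpha$ is a highest weight vector with the highest weight of $\mathcal{F}_\alpha^k$. It is non-zero on $\Gr_k$: evaluate it at the projection onto the span of the vectors $e_i+e_{L+1-i}$, $i\leq r$, and of $k-r$ of the $L-2r$ remaining coordinate vectors. Hence its restriction is a non-zero element of $\mathcal{F}_\alpha^k$. The minors in \eqref{eq:falpha} contain no diagonal entry, so
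\begin{align}\label{eq:flip}
f_\alpha(I-A)=(-1)^{|\alpha|}f_\alpha(A).
\end{align}

For a projection $P$ of rank $j\geq r$, the operator $\pi_\alpha(P)$ projects onto an irreducible representation of the unitary group of the range of $P$. By the hook-content formula, its dimension $n_\alpha(j)$ is $\prod_c(j+c)$ times a factor that depends only on $\alpha$. The product runs over the boxes of $\alpha$, and the content $c$ of a box is its column index minus its row index.

The operator $\E[\pi_\alpha(\Pi)\mid\Lambda]$ is supported on the range of $\pi_\alpha(\Lambda)$, and commutes with the unitary group of the range of $\Lambda$. Schur's lemma and a comparison of traces give
\begin{align}
\E[\pi_\alpha(\Pi)\mid\Lambda]=\frac{n_\alpha(\ell)}{n_\alpha(k)}\,\pi_\alpha(\Lambda),\qquad\mbox{so}\qquad
\mathcal{T}^*f_\alpha=\frac{n_\alpha(\ell)}{n_\alpha(k)}\,f_\alpha.
\end{align}
The same argument for the pair $I-\Lambda\preceq I-\Pi$, combined with \eqref{eq:flip}, gives $\mathcal{T}f_\alpha=\frac{n_\alpha(L-k)}{n_\alpha(L-\ell)}f_\alpha$. Therefore
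\begin{align}\label{eq:theta}
\theta_\alpha=\prod_c\frac{\ell+c}{k+c}\cdot\frac{L-k+c}{L-\ell+c}.
\end{align}
In particular $\theta_{(1)}=\delta$. Both ratios in \eqref{eq:theta} lie in $(0,1]$ and are non-decreasing in $c$. If the boxes are listed row by row, the $i^{th}$ box has content at most $i-1$, so it contributes a factor of at most $i^2\delta$. Keeping the first $j$ boxes gives $\theta_\alpha\leq(j!)^2\delta^j$ whenever $|\alpha|\geq j$.\hfill\qed

\section{Proof of Lemma~\ref{lem:Haar}}\label{proof:Haar}
Give the group of $L\times L$ unitaries the Riemannian metric induced by $\|\cdot\|_{\HS}$, with Laplacian $\Delta$. By \cite[Thm.~15]{MM13}, Haar measure satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(f^2)\leq(2c_0/L)\,\E|\nabla f|^2$ for an absolute constant $c_0$. Its standard consequences are the Poincar\'e inequality and hypercontractivity \cite{Gross}:
\begin{align}
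\Var f&\leq(c_0/L)\,\E|\nabla f|^2,\label{eq:Poincare}\\
\|e^{t\Delta}f\|_q&\leq\|f\|_2\qquad\mbox{for }t=c_0\ln(q-1)/(2L).\label{eq:hyper}
\end{align}
On matrix coefficients of the representation with highest weight $w$, the operator $-\Delta$ acts by the Casimir eigenvalue $\sum_iw_i(w_i+L+1-2i)$. Regard a function on $\Gr_j$ as a function of $U$, through $U\mapsto UPU^\dagger$ for a fixed $P\in\Gr_j$. Then $-\Delta$ acts on $\mathcal{F}_\alpha^j$ by
\begin{align}\label{eq:Casimir}
2\sum_i\alpha_i(\alpha_i+L+1-2i)\leq2L|\alpha|^2,
\end{align}
with equality at level $1$.

\subsection{Proof of part (i)}
With $t$ as in \eqref{eq:hyper}, write $f=e^{t\Delta}\tilde f$. By \eqref{eq:Casimir}, $\|\tilde f\|_2\leq e^{2tLJ^2}\|f\|_2$. So we may take $K_{q,J}=(q-1)^{c_0J^2}$.\hfill\qed

\subsection{Proof of part (ii)}
We use Stein's method for eigenfunctions of the Laplacian, in the manner of \cite{Meckes09,MM20}. After scaling, $h(\Pi)=\sqrt{Ld}\,\Tr[A\Pi]$, where $A$ is Hermitian and traceless with $\|A\|_{\HS}=1$. Put
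\begin{align}
\tilde A\triangleq U^\dagger AU,\qquad\xi_x\triangleq h(\Pi_x(U))=\sqrt{Ld}\,\Tr[\tilde AP_x],\qquad
\tau_{xx'}\triangleq\frac{\langle\nabla\xi_x,\nabla\xi_{x'}\rangle}{2L}.
\end{align}
Since $\Delta\xi_x=-2L\xi_x$, integration by parts gives, for smooth $f\colon\mathbb{R}^d\to\mathbb{R}$,
\begin{align}\label{eq:Stein}
\E[\xi_xf(\xi)]=\sum_{x'}\E[\tau_{xx'}\,\partial_{x'}f(\xi)].
\end{align}

Along the curve $Ue^{\mathrm{i}tK}$ with $K$ Hermitian, the derivative of $\tilde A$ at $t=0$ is $\mathrm{i}[\tilde A,K]$. In these coordinates $\nabla\xi_x=\sqrt{Ld}\;\mathrm{i}[P_x,\tilde A]$. It follows that
\begin{align}
\tau_{xx'}=-d\,\|P_x\tilde AP_{x'}\|_{\HS}^2\quad(x\neq x'),\qquad\sum_{x'}\tau_{xx'}=0.
\end{align}
Conjugation acts irreducibly on the $(L^2-1)$-dimensional space of traceless Hermitian matrices. Hence $\tilde A$ is isotropic there, and each off-diagonal entry has second absolute moment $1/(L^2-1)$. For $x\neq x'$ this gives
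\begin{align}\label{eq:Etau}
\E\tau_{xx'}=-\frac{d\ell^2}{L^2-1}=-\frac1d\cdot\frac{L^2}{L^2-1}.
\end{align}
Since $\|[\tilde A,K]\|_{\HS}\leq2\|K\|_{\HS}$, we also have $|\nabla\tau_{xx'}|\leq4d$, and \eqref{eq:Poincare} gives $\Var\tau_{xx'}\leq16c_0d^2/L$. Let $\Sigma_{xx'}\triangleq\mathbb{I}[x=x']-1/d$. The rows of both $\tau$ and $\Sigma$ sum to zero, so
\begin{align}\label{eq:tauclose}
\sum_{x,x'}\E|\tau_{xx'}-\Sigma_{xx'}|\leq c_d/\sqrt L,
\end{align}
where $c_d$ depends only on $d$.

Let $Z$ be an independent centered Gaussian vector with covariance $\Sigma$. It is distributed as $(g_1,\dots,g_d)$ with the average subtracted from each coordinate, so $\E\max_xZ_x=\mu_d$. For $\beta>0$, let $f_\beta(z)\triangleq\beta^{-1}\ln\sum_xe^{\beta z_x}$. Then $0\leq f_\beta(z)-\max_xz_x\leq(\ln d)/\beta$ and $|\partial_x\partial_{x'}f_\beta|\leq\beta$. Put $Z^{(u)}=\sqrt u\,\xi+\sqrt{1-u}\,Z$ for $0<u<1$. By \eqref{eq:Stein} and Gaussian integration by parts,
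\begin{align}
\frac{\mathrm{d}}{\mathrm{d}u}\,\E f_\beta(Z^{(u)})=\frac12\sum_{x,x'}\E\big[(\tau_{xx'}-\Sigma_{xx'})\,\partial_x\partial_{x'}f_\beta(Z^{(u)})\big].
\end{align}
Integrating over $u$, using \eqref{eq:tauclose}, and choosing $\beta=L^{1/4}$, we obtain
\begin{align}
\E\max_x\xi_x\leq\mu_d+(\ln d+c_d/2)\,L^{-1/4}.
\end{align}
This bound does not depend on $A$. Finally, \eqref{eq:Stein} and \eqref{eq:Etau} give $\|h\|_2^2=\E\xi_x^2=\E\tau_{xx}\geq(d-1)/d$, which completes the proof.\hfill\qed

\section{Proof of Corollary~\ref{cor:GP}}\label{proof:GP}
The upper bound follows from $C^{\GP}\geq C^{\C}$ and Theorem~\ref{thm:gain}. For the lower bound, fix one of the channels $\mN$ in \eqref{eq:extremal}. Let $\mN^{(p)}$ deliver the output of $\mN$ with probability $p$ and an erasure symbol otherwise, independently of everything else. In the scheme of Lemma~\ref{lem:finite}, the erasure symbol has $\rho_y=I/L$. The rate \eqref{eq:HSW} is therefore multiplied by $p$, and $C^{\EA}(\mN^{(p)})\geq p/L$.

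By the Gelfand--Pinsker theorem \cite{GP}, \cite[Ch.~7]{NIT},
\begin{align}
C^{\GP}(\mN^{(p)})=\max_{\mP_{GX|S}}\big(p\,I(G;Y)-I(G;S)\big),
\end{align}
where $Y$ is the output of $\mN$ and $G$ takes at most $|\mathcal{X}||\mathcal{S}|$ values. The maximum is non-negative, so a maximizer has $I(G;S)\leq p\ln|\mathcal{Y}|$. As $p\to0$, every limit point of maximizers has $G$ independent of $S$. Compactness and \eqref{eq:aux} give $\limsup_{p\to0}C^{\GP}(\mN^{(p)})/p\leq C^{\C}(\mN)$. Also $C^{\GP}(\mN^{(p)})\geq p\,C^{\C}(\mN)>0$. The supremum in the corollary is thus at least $1/(L\,C^{\C}(\mN))$. Let $L\to\infty$ and apply \eqref{eq:extremal}.\hfill\qed

\section{Proof of Theorem~\ref{thm:Km}}\label{proof:Km}
\subsection{Achievable rate by entanglement assistance}
We follow the channel conversion of \cite{YJ}, with a regular simplex in place of its planar polygon. The required correlations come from Tsirelson's construction \cite{Tsirelson}.

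Let $h_1,\dots,h_m\in\mathbb{R}^{m-1}$ be unit vectors with pairwise inner products $-1/(m-1)$. They sum to zero and their pairwise distances are $2\beta_m$. For a state $s$, the unit vector $u_s\triangleq(h_{s_0}-h_{s_1})/(2\beta_m)$ satisfies $\langle u_s,h_{s_x}\rangle=(-1)^x\beta_m$. Take anticommuting Hermitian unitaries $\gamma_1,\dots,\gamma_{m-1}$ and write $\gamma(u)=\sum_iu_i\gamma_i$.

Each channel use consumes a maximally entangled state. To send a bit $X'$, the transmitter measures $\gamma(u_s)^\top$, obtains a uniform sign $(-1)^V$, and sends $X=X'\oplus V$. The receiver's state is then proportional to $I+(-1)^V\gamma(u_s)$. The receiver measures $\gamma(h_Y)$ and obtains $(-1)^{Y'}$. Since the $h_y$ sum to zero,
\begin{align}
\E\big[(-1)^{Y'}\mid X',V,S=s\big]=(-1)^V\,p\,\langle u_s,h_{s_X}\rangle=(-1)^{X'}p\beta_m.
\end{align}
So $X'\to Y'$ is a binary symmetric channel, and its capacity is the lower bound in \eqref{eq:Km}.

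\subsection{Upper bound and limiting gain}
Fix an assemblage. For $s=(s_0,s_1)$ define the Hermitian contractions
\begin{align}
A_{s_0s_1}=-A_{s_1s_0}\triangleq\rho^{-1/2}(\sigma_{0|s}-\sigma_{1|s})\rho^{-1/2},
\end{align}
and let $A_y\triangleq\frac1{m-1}\sum_{y'\neq y}A_{yy'}$. Each $A_y$ is a contraction, $\sum_yA_y=0$, and $\omega_y=\frac1m\rho^{1/2}(I+pA_y)\rho^{1/2}$.

Hiai and Petz \cite{HP} proved that $D(\omega\|\tau)\leq\Tr[\tau Z\ln Z]$ for $Z=\tau^{-1/2}\omega\tau^{-1/2}$. Apply this with $\tau=(I/m)\otimes\rho$. Using $\sum_yA_y=0$ and \eqref{eq:Phi},
\begin{align}\label{eq:BS}
I(\sigma)\leq\frac1m\sum_y\Tr[\rho\,\Phi(pA_y)]\leq\frac{p^2}{2(1-p)}\cdot\frac{\Xi}{m},\qquad\Xi\triangleq\sum_y\Tr[\rho A_y^2].
\end{align}
In the inner product $\langle A,A'\rangle=\mathrm{Re}\Tr[\rho AA']$ we have $\|A_{yy'}\|\leq1$ and $\sum_{y<y'}\|A_y-A_{y'}\|^2=m\Xi$. By the Cauchy--Schwarz inequality,
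\begin{align}
\Xi=\frac1{m-1}\sum_{y<y'}\langle A_{yy'},A_y-A_{y'}\rangle\leq\frac1{m-1}\sqrt{\binom m2\,m\,\Xi}\,.
\end{align}
Hence $\Xi/m\leq\beta_m^2$. With \eqref{eq:BS} and Lemma~\ref{lem:single}, this gives the upper bound in \eqref{eq:Km}.

As $p\to0$, both bounds in \eqref{eq:Km} equal $\frac{m}{4(m-1)}p^2+o(p^2)$. By \cite[Thm.~2 and App.~B]{YJ}, the classical capacity in nats is $C^{\C}(\mathcal{K}_m,p)=\frac{m+1}{6(m-1)}p^2+o(p^2)$. Taking the ratio proves \eqref{eq:Kmlimit}.\hfill\qed

\end{document}
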